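\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}

\title{Round-Robin Sensing Can Make Joint State and Topology Estimation of Sigmoidal Networks as Hard as Learning Parity with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the state of a network can be filtered efficiently when its topology is known, and that the topology can be regressed efficiently when the states are known. We ask whether both can then be estimated efficiently from intermittent measurements, for networks with sigmoidal sender-only coupling, bounded gain and Gaussian noise. Under round-robin sensing of any fixed period $m\ge2$ the answer is no, provided that learning parity with noise is hard. We construct a family of acyclic networks, with memoryless nodes and a large constant gain, for which a linear-time filter with known topology is asymptotically optimal, least squares on the true states recovers the topology, and the measurements identify the member of the family. Yet no polynomial-time estimator, even with noiseless sensors, decides an unknown edge noticeably better than by guessing or approaches the optimal state error. Without any complexity assumption, recursive recovery from a polynomially long record requires nearly quadratic memory. Conversely, if the sigmoid is piecewise smooth with a breakpoint and the node dynamics are dissipative, an explicit recursive estimator recovers each weight from consecutive measurements of its two endpoints, with no excitation or small-gain condition. It reaches any fixed accuracy in $O(\log p)$ steps under every schedule that measures each of the $p$ nodes at a fixed rate above one half. For such sigmoids, and under the hardness assumption, one half is the exact sensing rate above which the joint problem reduces efficiently to filtering for every schedule.
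\end{abstract}

%% ===============================================================
\section{Introduction}
%% ===============================================================

\IEEEPARstart{L}{arge} interconnected systems are seldom read out all at once. A microscope scans a neural population plane by plane, a fieldbus polls its sensors in turn, and vehicles on a shared radio channel report in assigned slots. The observer sees a different part of the network at each instant and wants to know two things: the current \emph{states} of the nodes and the weighted \emph{topology} that couples them.

The usual approach lets a filter and a parameter estimator feed each other. For linear systems its analysis goes back to Ljung~\cite{ljung}, and GraphEM~\cite{elvira} is a batch version for sparse graphs. Peng, Zhu, Shen and Zhu~\cite{peng} recently studied such a loop for nonlinear networks. They proved a small-gain theorem for it, with a multi-step version aimed at round-robin sensing. Their bounds require a small loop gain and do not vanish with the record length under fixed noise. They argue informally that the joint problem is harder than either of its parts, but they also note that the limits of their certificate need not be limits of the algorithm. This leaves a basic question open. If filtering is easy, regression is easy, and the data determine the topology, must \emph{some} efficient method solve the joint problem?

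Work on partial measurements does not answer this question. Identifiability and reconstruction with permanently unmeasured nodes are studied in~\cite{hendrickx,tyloo}, and identifiability of subsampled linear autoregressions in~\cite{gong,tank}. These results do not give lower bounds on computation. When entries are missing at random, corrected moments yield efficient sparse regression~\cite{loh}. That correction needs each pair of variables to be observed together, which a periodic schedule prevents.

The closest negative results come from learning theory. Noisy parities have been embedded in probabilistic automata~\cite{kearns}, hidden Markov models~\cite{mossel} and restricted Boltzmann machines~\cite{bresler}, and we use the same source of hardness. In those constructions the variables that compute the parity are never observed. On the other hand, observing the full dynamics of a Markov random field removes the parity obstruction~\cite{gaitonde}. Round-robin sensing lies between these cases, since the dynamics are time invariant and each node is observed at regular intervals. To our knowledge, its computational status was unknown.

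Three difficulties have to be overcome.
\begin{enumerate}[leftmargin=*]
\item[\textbf{(D1)}] \textbf{No node is hidden.} With period two, each node that takes part in a computation is measured at every other step, possibly without noise.
\item[\textbf{(D2)}] \textbf{Analog signals leak.} With fixed gain and Gaussian noise, a sigmoidal node is not a Boolean gate. Any inverse-polynomial correlation with an unknown edge could be found by averaging.
\item[\textbf{(D3)}] \textbf{Moments need not be stable in time.} A strongly coupled network may oscillate in step with the schedule. An estimator that works for all schedules therefore cannot simply combine moments collected at different times.
\end{enumerate}

We address (D1) by placing the nodes in the sensing groups so that each wave of signals through the network is seen either at its two ends or in its interior, but never in both. We address (D2) with redundant units in the manner of von Neumann~\cite{neumann}, and show that a chain of such units forgets everything except one bit. For (D3) we use the idea behind regression kink designs~\cite{card}: a direct effect inherits a breakpoint of the coupling function, whereas confounding effects are smoothed by the process noise. All results concern static topologies, sigmoidal sender-only coupling and Gaussian noise. The contributions are the following.

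\begin{itemize}[leftmargin=*]
\item \textbf{Separation of the joint problem from its parts.} For every sigmoid in our class, all fixed noise levels and every fixed period $m\ge2$, there is a family of networks with memoryless nodes and a large constant gain for which filtering and regression are easy and the topology is identifiable within the family (Proposition~\ref{prop:easy}). If learning parity with noise is hard, no efficient estimator recovers its topology or approaches its optimal state error (Theorem~\ref{thm:hard}).
\item \textbf{An unconditional bound.} On the same family, recursive recovery from a polynomially long record needs $p^{2-o(1)}$ bits of memory (Theorem~\ref{thm:memory}).
\item \textbf{Inference without a loop.} For piecewise smooth sigmoids with a breakpoint and dissipative node dynamics, each weight is estimated consistently from its two endpoints alone, at any fixed gain and noise level (Theorem~\ref{thm:pair}).
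\item \textbf{A sharp sensing rate.} Under the assumptions of both results, and for quantized weights, the joint problem reduces efficiently to filtering under every schedule of rate above $1/2$, but not under every schedule of rate $1/2$ (Corollary~\ref{cor:threshold}).
\end{itemize}

Sections~\ref{sec:prelim} and~\ref{sec:problem} give the background and the model. Section~\ref{sec:algorithm} presents the estimator, Section~\ref{sec:family} constructs the hard family, and Section~\ref{sec:theory} analyzes it. Section~\ref{sec:conclusion} discusses what remains open. The appendices contain the proofs.

\textbf{Notation}. The symbol $\oplus$ is addition modulo two, and $\langle s,d\rangle$ is the inner product modulo two. For a bit $b$ we write $\bar b\triangleq2b-1$. The Fourier transform is $\hat F(\omega)=\int F(x)e^{-\imath\omega x}dx$. Constants $C,c>0$ may depend on the fixed parameters $g,\sigma_w,\sigma_v,R,\alpha,m,\kappa$ introduced below, and on nothing else. A quantity is \emph{negligible} if it is $O(p^{-a})$ for every $a>0$. Distances between laws are in total variation.

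%% ===============================================================
\section{Preliminaries}
\label{sec:prelim}
%% ===============================================================

\subsection{Sensing Schedules}

A \emph{schedule} is a sequence of sets $\calV_k\subseteq\{1,\ldots,p\}$, the nodes measured at time $k$. It is deterministic or independent of the noise. Its \emph{rate} over a horizon $T$ is
\[
\min_i\ T^{-1}\bigl|\{1\le k\le T:\ i\in\calV_k\}\bigr|.
\]
A \emph{round-robin schedule} of period $m$ splits the nodes into groups $\calG_0,\ldots,\calG_{m-1}$ of size $p/m$ and sets $\calV_k=\calG_{k\bmod m}$. For $i\ne j$, the times that \emph{cover} the edge $j\to i$ are
\begin{equation}
\calK_{ij}\triangleq\{1\le k<T:\ j\in\calV_k,\ i\in\calV_{k+1}\},
\end{equation}
and $N_{ij}\triangleq|\calK_{ij}|$.

\subsection{Efficient Estimators and Noisy Parities}

An algorithm is \emph{efficient} if it is a randomized Boolean circuit of polynomial size, with real inputs rounded to polynomially many bits. This includes all polynomial-time methods, recursive or batch, and allows arbitrary offline training.

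A \emph{noisy parity sample} with key $s\in\{0,1\}^n$ is a pair $(d,\langle s,d\rangle\oplus e)$, where $d$ is uniform on $\{0,1\}^n$ and $e$ is an independent bit with $\PP(e=1)=1/4$.

\begin{assumption}[Learning parity with noise]
\label{ass:lpn}
For a uniform key, no circuit of size polynomial in $n$ distinguishes independent noisy parity samples from independent uniform elements of $\{0,1\}^{n+1}$, except with an advantage that is negligible in $n$.
\end{assumption}

This is a standard cryptographic assumption, equivalent to the hardness of finding the key~\cite{bfkl,katz}. The algorithm of~\cite{bkw} takes time $2^{O(n/\log n)}$. We also use the following unconditional result.

\begin{theorem}[Raz~\cite{raz}]
\label{thm:raz}
There is $a>0$ with the following property. Let $s\in\{0,1\}^n$ be uniform. A branching program of width at most $2^{n^2/25}$ that reads at most $2^{an}$ samples $(d,\langle s,d\rangle)$, one at a time and with independent uniform $d$, outputs $s$ with probability $O(2^{-an})$.
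\end{theorem}

%% ===============================================================
\section{Problem Formulation}
\label{sec:problem}
%% ===============================================================

\subsection{Sigmoidal Network Model}

We consider the scalar, sender-only case of the model in~\cite{peng}:
\begin{align}
x_{i,k+1}&=f_i(x_{i,k})+\sum_{j\ne i}a_{ij}\,g(x_{j,k})+w_{i,k},\label{eq:state}\\
z_{i,k}&=x_{i,k}+v_{i,k},\qquad i\in\calV_k.\label{eq:meas}
\end{align}
The noises $w_{i,k}\sim\mathcal N(0,\sigma_w^2)$ and $v_{i,k}\sim\mathcal N(0,\sigma_v^2)$ are all independent, with $\sigma_w>0$ and $\sigma_v\ge0$. We write $w,v$ for generic copies and $\varphi$ for the density of $w$. The network starts from $x_{-p}=0$, and the \emph{record} $Z_k$ consists of the measurements at times $1,\ldots,k$.

\begin{assumption}[Model class]
\label{ass:model}
Each result states which of the following conditions it uses.
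\begin{enumerate}[leftmargin=2.4em]
\item[(A1)] \textit{Sigmoid:} $g$ is nondecreasing, Lipschitz and computable in polynomial time, $g(\pm\infty)=\pm1$, and $xg'(x)\to0$ as $|x|\to\infty$.
\item[(A2)] \textit{Breakpoint:} outside finitely many points $\tau_1,\ldots,\tau_L$, the function $g$ is $C^\infty$ and each of its derivatives is bounded, but $g\notin C^\infty(\mathbb R)$.
\item[(A3)] \textit{Bounded gain and dissipativity:} there are $R$ and $\alpha\in[0,1)$ with $|f_i(x)|+\sum_j|a_{ij}|\le R+\alpha|x|$ for all $i$ and $x$.
\end{enumerate}
\end{assumption}

\begin{remark}
The limits $\pm1$ are a normalization. Saturation satisfies (A1) and (A2). So do the Hill functions $x^h/(\vartheta^h+x^h)$ with integer $h\ge1$, extended by zero to $x<0$ and normalized. The function $\tanh$ satisfies (A1) but not (A2). Condition (A3) is not a small-gain condition, because $R$ is arbitrary.
\end{remark}

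Let $\calF_k$ be generated by $\{w_{\cdot,t}\}_{t<k}$ and $\{v_{\cdot,t}\}_{t\le k}$. For a fixed topology, the \emph{drive} $u_{i,k}\triangleq x_{i,k}-w_{i,k-1}$ is $\calF_{k-1}$-measurable, and the states $x_{1,k},\ldots,x_{p,k}$ are independent given $\calF_{k-1}$.

\subsection{Problem Statement}

\textbf{Information pattern.} The estimator knows $g$, the noise levels, the bounds $R,\alpha$ and the schedule. In the lower bounds it also knows the maps $f_i$ and a family to which $\bA=[a_{ij}]$ belongs.

\textbf{Task.} From $Z_k$, estimate $\bA$ and $x_k$. The state error is
\[
\calE_k\triangleq p^{-1}\E\|\hat x_k-x_k\|^2 .
\]
Even if the drives are revealed, the only information about $w_{i,k-1}$ at time $k$ is $w_{i,k-1}+v_{i,k}$, and only for $i\in\calV_k$. Under round-robin sensing, every estimator therefore has
\begin{equation}
\calE_k\ge\calE_\star\triangleq\Bigl(1-\frac1m\Bigr)\sigma_w^2+\frac1m\,\frac{\sigma_w^2\sigma_v^2}{\sigma_w^2+\sigma_v^2}.
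\label{eq:floor}
\end{equation}

%% ===============================================================
\section{Topology Inference from Covered Edges}
\label{sec:algorithm}
%% ===============================================================

\subsection{Test Functions That Isolate a Breakpoint}

Under (A1)--(A2), let $h\ge1$ be the lowest order at which a derivative of $g$ jumps. Label the points so that $g^{(h)}$ jumps by $J\ne0$ at $\tau_1$. Choose $\theta>0$ with $L\theta\le1$ and $\theta|\tau_1-\tau_l|<\pi$ for all $l$. For a frequency $\xi\ge2$, set
\begin{align}
\chi(x)&\triangleq\prod_{l=2}^L\frac{\sin\theta(x-\tau_l)}{\sin\theta(\tau_1-\tau_l)},\nonumber\\
\Psi(x)&\triangleq\chi(x)\,\mathrm{Re}\bigl[J^{-1}(\imath\xi)^{h+1}e^{-\imath\xi(x-\tau_1)}\bigr].
\end{align}
Then $\Psi(x)=\sum_\omega c_\omega e^{\imath\omega x}$ is a finite sum with $\xi-1\le|\omega|\le\xi+1$. We correct for the sensor noise by deconvolution, as in~\cite{stefanski}:
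\begin{equation}
\psi(z)\triangleq\sum_\omega c_\omega e^{\sigma_v^2\omega^2/2}e^{\imath\omega z},\qquad
\zeta\triangleq(\Psi g)*\Lambda,
\end{equation}
where $\hat\Lambda(\omega)=\varrho(\omega)e^{\sigma_v^2\omega^2/2}$ and $\varrho(\omega)=\min\{1,(\xi+1-|\omega|)_+\}$.

\begin{lemma}[Test functions]
\label{lem:test}
Let (A1)--(A2) hold. For $u\in\mathbb R$ put $x=u+w$, $z=x+v$ and $Q(u)\triangleq\E[\psi(z)g(x)]$. Uniformly in $u$,
\begin{gather}
|\E\psi(z)|\le\beta_\xi,\qquad|\E\zeta(z)-Q(u)|\le\beta_\xi,\label{eq:bias}\\
|Q(u)-\varphi(\tau_1-u)|\le C/\xi,\label{eq:signal}
\end{gather}
and $|\psi|,|\zeta|\le M_\xi$, where
\begin{align*}
\beta_\xi&=C\xi^{h+3}e^{-\sigma_w^2(\xi-1)^2/2},\\
M_\xi&=C\xi^{h+3}e^{\sigma_v^2(\xi+1)^2/2}.
\end{align*}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:pair}.
\end{proof}

Thus $\psi(z_{j,k})$ is almost uncorrelated with the other states at time $k$, whatever the past of the network, but it remains correlated with $g(x_{j,k})$. It serves as an instrument for the edges that leave node $j$.

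\subsection{The Estimator and Its Error}

Define
\begin{equation}
\hat a_{ij}\triangleq\frac{\sum_{k\in\calK_{ij}}\psi(z_{j,k})\,z_{i,k+1}}{\sum_{k\in\calK_{ij}}\zeta(z_{j,k})},
\label{eq:estimator}
\end{equation}
with $\hat a_{ij}=0$ if the denominator vanishes. Both sums are updated recursively. A step costs $O(p^2)$ operations and $O(p)$ evaluations of the scalar functions $\psi$ and $\zeta$. Neither a state estimate nor the maps $f_i$ are used.

\begin{theorem}[Recovery of covered edges]
\label{thm:pair}
Let (A1)--(A3) hold and put $\nu\triangleq3+2\sigma_v^2/\sigma_w^2$. There is a constant $C_0\ge8$ such that, for every $\varepsilon\in(0,1)$, a suitable choice of $\xi$ has the following property. For every schedule and every $\delta\in(0,1/2)$, with probability at least $1-\delta$, one has $|\hat a_{ij}-a_{ij}|\le\varepsilon$ for all pairs with
\begin{equation}
N_{ij}\ge N\triangleq\bigl\lceil C_0\,\varepsilon^{-\nu}\log(p/\delta)\bigr\rceil .
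\label{eq:N}
\end{equation}
\end{theorem}

\begin{corollary}[Schedules that cover every edge]
\label{cor:schedules}
Condition~\eqref{eq:N} holds for all pairs in each of the following cases:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the rate is at least $\frac12+\eta$, with $\eta>0$, and $T\ge(N+1)/(2\eta)$;
\item one node is measured per step, along a repeated Eulerian circuit of the complete digraph, and $T\ge p^2N$;
\item with probability at least $1-\delta$, if each node is measured independently at each step with probability $1/m$ and $T\ge1+2m^2N$.
\end{enumerate}
\end{corollary}
\begin{proof}
Both results are proved in Appendix~\ref{app:pair}.
\end{proof}

\begin{remark}[Uncovered edges]
Coverage cannot be dropped. If $g$ is odd, all $f_i$ vanish and $N_{ij}=0$, the two networks with the single edge $a_{ij}=\pm1$ give records with the same law. That example only shows a lack of information. The next two sections show that the joint problem can be intractable when the information is present.
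\end{remark}

%% ===============================================================
\section{A Hard Family for Round-Robin Sensing}
\label{sec:family}
%% ===============================================================

This section uses only (A1). Fix a period $m\ge2$, a large $p$ divisible by $m$, and any round-robin schedule of period $m$. Put
\begin{equation}
B\triangleq\lceil\log^2p\rceil,\qquad n\triangleq\lfloor p/B^4\rfloor .
\end{equation}

\subsection{Units and Waves}

Let $x^\circ$ solve $\E g(x^\circ+w)=0$, and let $\kappa$ be a constant gain. A \emph{unit} $U$ is a set of $B$ nodes with a common \emph{input} $r_{U,k}$ and an \emph{output} $\mu_{U,k}$:
\begin{align}
x_{i,k+1}&=x^\circ+\kappa\,r_{U,k}+w_{i,k},\qquad i\in U,\label{eq:unit}\\
\mu_{U,k}&\triangleq B^{-1}\textstyle\sum_{i\in U}g(x_{i,k}).\nonumber
\end{align}
The input is formed from the outputs $\mu',\mu''$ of at most two parent units:
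\[
r=\begin{cases}
0&\text{(source)},\\
\mu'&\text{(copy)},\\
\pm\mu'\pm\mu''-1&\text{(AND, with negations)},\\
\mu'+\mu''+1&\text{(OR)}.
\end{cases}
\]
This is an instance of~\eqref{eq:state} with weights in $\{0,\pm\kappa/B\}$ and constant maps $f_i$; we call such nodes \emph{memoryless}. A unit \emph{holds} the bit $b$ if $\bar b\,\mu\ge0.9$. Two AND units and one OR unit form an XOR gate.

Our circuits are layered. Each unit has a layer in $\{0,\ldots,D\}$, and its parents lie in the preceding layer. If $\ell(i)$ is the layer of node $i$, then \emph{wave} $t$ is the collection $(x_{i,t+\ell(i)})_i$. It depends only on the noises $w_{i,t+\ell(i)-1}$, so the waves with $t>-p$ are independent and identically distributed.

\begin{lemma}[Computation within one wave]
\label{lem:units}
Let (A1) hold. There is $\kappa_0=\kappa_0(g,\sigma_w)$ such that the following holds for each fixed $\kappa\ge\kappa_0$.
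\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{(Gates)} Suppose that the parents of a copy, AND or OR unit hold bits, and let $b$ be the Boolean value of the gate. Then $\bar b\,r\ge0.8$, and the unit holds $b$ with conditional probability at least $1-e^{-B/800}$.
\item \emph{(Coins)} There is a circuit without inputs, with $O(B^2)$ units and depth $O(B)$, whose last unit holds each bit with a probability negligibly far from $1/2$.
\item \emph{(Forgetting)} Take a chain of at least $B$ and at most $p$ copy units. Let $\Gamma_b$ be the law of the states of its last unit when its first input is $\bar b$. For any first input $r$ with $0.9\le\bar b\,r\le1$, the law of these states is negligibly far from $\Gamma_b$, uniformly in $r$.
\item \emph{(Levels)} There are constants $\mu_0^\star,\mu_1^\star$ such that, in the setting of (iii), the input of the $l$-th unit has mean-square distance $O(4^{-l}+1/B)$ from $\mu_b^\star$.
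\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:units}.
\end{proof}

\subsection{Wiring}

For a key $s\in\{0,1\}^n$, the network $\bA^s$ has the following parts.

\emph{Front.} There are $2n$ identical branches, indexed by $(q,a)\in\{1,\ldots,n\}\times\{0,1\}$. A branch is a coin followed by a chain of $m-1$ copy units, called \emph{monitors}. Its last monitor is the \emph{sender} $S_{q,a}$.

\emph{Unknown edges.} The $q$-th \emph{receiver} is a copy unit with parent $S_{q,s_q}$. No other edge, and no $f_i$, depends on $s$.

\emph{Parity.} An XOR tree combines the receivers into a \emph{root} unit. In a given wave, let $b_{q,a}$ be $1$ if the output of $S_{q,a}$ is positive and $0$ otherwise. Except with negligible probability, the root holds
\begin{equation}
\pi\triangleq\bigoplus_q b_{q,s_q}=o\oplus\langle s,d\rangle,
\label{eq:parity}
\end{equation}
where $o\triangleq\bigoplus_qb_{q,0}$ and $d_q\triangleq b_{q,0}\oplus b_{q,1}$.

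\emph{Bulk.} Through a binary tree of copy units, the root feeds
\[
W\triangleq\bigl\lfloor(1-B^{-1/2})\,p/(mB^2)\bigr\rfloor
\]
chains of $mB$ copy units each. These chains form the \emph{bulk}.

\emph{Readout.} The root is also combined by XOR with the AND of two further coins. The result enters a chain of at least $B$ copy units. The chain is made long enough for its last unit, the \emph{readout}, to be the only unit in the last layer $D$.

Copy units are inserted where needed to align the layers and to give each unit at most two children. The depth is $D=O(B)$. The \emph{core} consists of all units other than the front and the readout.

\subsection{Placement in the Sensing Groups}

Give each unit a \emph{phase}. The core has phase $0$. The monitors of each branch have phases $1,\ldots,m-1$, in order. The coins of the front and the readout have phase $1$. A node with layer $\ell$ and phase $\phi$ is placed in $\calG_{(\ell+\phi)\bmod m}$, so it is measured in wave $t$ exactly when $t\equiv\phi\pmod m$.

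The bulk puts $WB^2\le(1-B^{-1/2})p/m$ nodes in each group. All other units together contain $O(nB^3+WB)=O(p/B)$ nodes, so they fit for large $p$. The remaining places are filled with isolated nodes of layer $0$ with $f_i\equiv x^\circ$.

A wave with $t\equiv0$ now shows the whole core but none of the front. Every other wave shows the bits of the front but none of the core. The next result says that the record reveals no more than noisy parity samples do.

\begin{proposition}[Simulation of the record]
\label{prop:sim}
Let (A1) hold, $\kappa\ge\kappa_0$, and let $T$ be polynomial in $p$. There is an efficient algorithm, independent of $s$, that maps pairs $(d_t,y_t)$, $1-D\le t\le T$, to a record $\tilde Z_T$ and bits $o_t$, with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If the pairs are independent noisy parity samples with key $s$, the law of $\bigl(\tilde Z_T,(o_t\oplus\langle s,d_t\rangle)_{t\not\equiv0}\bigr)$ is negligibly far from the law of $\bigl(Z_T,(\pi_t)_{t\not\equiv0}\bigr)$ under $\bA^s$, uniformly in $s$.
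\item The simulated measurements at time $k$ depend only on $d_{k-D},\ldots,d_k$, on $y_{k-D}$ and on the internal randomness of the algorithm.
\end{enumerate}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:sim}.
\end{proof}

%% ===============================================================
\section{Theoretical Analysis of the Joint Problem}
\label{sec:theory}
%% ===============================================================

In this section $\kappa\ge\kappa_0$ is fixed, the key $s$ is uniform, and $p\to\infty$ through multiples of $m$.

\subsection{Each Part Is Easy}

\begin{proposition}[Tractability of the parts]
\label{prop:easy}
Under (A1), the family $\{\bA^s\}$ has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{(Regularity)} The graph is acyclic with in- and out-degrees at most $2B$. The absolute row and column sums of $\bA^s$ are at most $2\kappa$, and (A3) holds with $\alpha=0$ and $R=|x^\circ|+3\kappa$. For each $s$, $\mathrm{Cov}\bigl((g(x_{j,k}))_j\mid\calF_{k-1}\bigr)\succeq c\,\mathbf I$.
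\item \emph{(Known topology)} Given $s$, a filter that uses the round-robin record and $O(p)$ operations per step has $\calE_k\le\calE_\star+o(1)$, uniformly in $k>D$.
\item \emph{(Known states)} Given $\lceil\log^8p\rceil$ transitions of the true state, least squares on the $2B$ candidate edges of each receiver node, followed by rounding, recovers $s$ with probability $1-o(1)$.
\item \emph{(Identifiability)} Exhaustive search recovers $s$ from the round-robin record $Z_p$ with probability $1-o(1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:easy}.
\end{proof}

\subsection{The Joint Problem Is Hard}

\begin{theorem}[Computational separation]
\label{thm:hard}
Let (A1) and Assumption~\ref{ass:lpn} hold. Fix $\sigma_w>0$, $\sigma_v\ge0$ and $m\ge2$, and let $T$ be polynomial in $p$. On the family $\{\bA^s\}$ under round-robin sensing, every efficient estimator has the following limitations.
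\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{(Topology)} If $\hat s$ is computed from $Z_T$, then $\max_q|\PP(\hat s_q=s_q)-\frac12|$ is negligible.
\item \emph{(State)} If $\hat x_k$ is computed from $Z_k$, then for all large $p$,
\begin{equation}
\min_{1\le k\le T}\calE_k\ \ge\ \calE_\star+0.4\,\kappa^2 .
\label{eq:gap}
\end{equation}
\end{enumerate}
\end{theorem}

Since $\kappa$ can be any large constant, the ratio between~\eqref{eq:gap} and the error with known topology can be made arbitrarily large. For recursive estimators there is also a bound that needs no complexity assumption.

\begin{theorem}[Memory of recursive estimators]
\label{thm:memory}
Let (A1) hold and let $T$ be polynomial in $p$. Suppose that an estimator keeps at most $n^2/30=\Theta(p^2/\log^{16}p)$ bits, updates them at each step by an arbitrary function of their content and the current round-robin measurements, and computes $\hat s$ from their content at time $T$. Then $\PP(\hat s=s)$ is negligible.
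\end{theorem}
\begin{proof}
Both theorems are proved in Appendix~\ref{app:hard}.
\end{proof}

\begin{remark}[Relation to small-gain certificates]
The family has an exactly known node model, a static topology and uniformly exciting true regressors. For differentiable $g$ and a diagonal filter gain, each error-transition matrix maps layer $\ell$ into layer $\ell+1$. Any product of $D+1$ such matrices therefore vanishes, which is multi-step contraction in the sense of~\cite{peng} with factor zero. Under Assumption~\ref{ass:lpn}, these properties of the separate modules do not suffice for \emph{any} efficient joint estimator. Some further condition, for example on the loop gain or on the schedule, is needed. Calibration data generated with an independent key do not help, because the estimator can simulate them.
\end{remark}

\subsection{The Threshold at Rate One Half}

\begin{corollary}[Sharp sensing rate]
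\label{cor:threshold}
Let (A1)--(A2) hold. Consider the networks that satisfy (A3), have known $f_i$, and have weights that are integer multiples of a known $\Delta\in(0,1]$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $\eta,\delta\in(0,1/2)$. Under every schedule of rate at least $\frac12+\eta$ over a horizon $T\ge C\eta^{-1}\Delta^{-\nu}\log(p/\delta)$, rounding~\eqref{eq:estimator} returns $\bA$ exactly with probability at least $1-\delta$. On this event, any filter designed for a known topology can be run on the stored record and has the same output from time $T$ on.
\item Let Assumption~\ref{ass:lpn} hold, $R\ge|x^\circ|+3\kappa_0$ and $\Delta=\kappa_0/B$. Under round-robin sensing of period two, the class contains an identifiable family on which no efficient estimator recovers $\bA$, or attains the error of a linear-time filter with known topology, within any polynomial horizon.
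\end{enumerate}
\end{corollary}
\begin{proof}
For (i), apply Theorem~\ref{thm:pair} with $\varepsilon=\Delta/3$ and Corollary~\ref{cor:schedules}(i). For (ii), apply Proposition~\ref{prop:easy} and Theorem~\ref{thm:hard} with $m=2$ and $\kappa=\kappa_0$.
\end{proof}

\begin{remark}[Choice of the schedule]
Under (A2), the hard family is itself covered by Theorem~\ref{thm:pair}. It is learned in polynomial time at rate $\frac12+\frac1p$. By Corollary~\ref{cor:schedules}(iii), it is also learned in polylogarithmically many steps by random sensing with the same average budget as round-robin sensing. Since one edge per key bit suffices, this takes only $2n$ scalar accumulators. The obstruction thus comes from the pattern of the measurements and can be removed without increasing their number.
\end{remark}

%% ===============================================================
\section{Conclusion}
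\label{sec:conclusion}
%% ===============================================================

If learning parity with noise is hard, efficient filtering, efficient regression and identifiability do not imply efficient joint estimation in sigmoidal networks, even when every node is measured without noise at every other step. For sigmoids with a breakpoint and dissipative nodes, the obstruction disappears once the schedule covers every ordered pair often enough, and any rate above one half forces this.

The results have limits. The hard family is designed, and says nothing about typical networks. Its nodes are memoryless, its gain is a large constant, and its degree grows like $\log^2p$. We do not know whether the separation persists at bounded degree, when every node has a fixed nonzero linear memory, or for receiver-dependent coupling such as that of Kuramoto networks. The positive result needs a breakpoint, so the threshold for analytic sigmoids is only shown to be at least one half. Finally, Corollary~\ref{cor:threshold}(i) reduces the joint problem to filtering with a known topology, and does not assert that such filtering is always easy.

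\appendices

%% ===============================================================
\section{Proofs of Lemma~\ref{lem:test}, Theorem~\ref{thm:pair} and Corollary~\ref{cor:schedules}}
\label{app:pair}
%% ===============================================================

\begin{proof}[Proof of Lemma~\ref{lem:test}]
\emph{Step 1 (the function $\psi$).} We have $\sum_\omega|c_\omega|\le C\xi^{h+1}$ and $\E[\psi(z)\mid x]=\Psi(x)$. Hence
\[
\E\psi(z)=\sum_\omega c_\omega e^{-\sigma_w^2\omega^2/2}e^{\imath\omega u}.
\]
The range of the frequencies gives $|\E\psi(z)|\le\beta_\xi$ and $|\psi|\le M_\xi$. It also follows that $Q=(\Psi g)*\varphi$.

\emph{Step 2 (the breakpoint).} Put $F(x)=g(x)\chi(x)\varphi(x-u)$. This function is $C^{h-1}$ and piecewise smooth. Since $\chi(\tau_1)=1$ and $\chi(\tau_l)=0$ for $l\ge2$, Leibniz's rule shows that $F^{(h)}$ jumps only at $\tau_1$, and by $J\varphi(\tau_1-u)$. Integrating by parts $h+1$ times gives
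\begin{multline*}
(\imath\xi)^{h+1}\int F(x)e^{-\imath\xi(x-\tau_1)}dx\\
=J\varphi(\tau_1-u)+\int F^{(h+1)}(x)e^{-\imath\xi(x-\tau_1)}dx,
\end{multline*}
where $F^{(h+1)}$ is the piecewise derivative. By (A2), it is integrable and its total variation is bounded uniformly in $u$. The last integral is therefore at most $C/\xi$ in modulus. Dividing by $J$ and taking real parts proves~\eqref{eq:signal}.

\emph{Step 3 (the function $\zeta$).} For any kernel $K$, the Cauchy--Schwarz inequality and Plancherel's theorem give $\|K\|_1\le C(\|\hat K\|_2+\|\hat K'\|_2)$. Thus $\|\Lambda\|_1\le C\xi^2e^{\sigma_v^2(\xi+1)^2/2}$. Since $|\Psi g|\le C\xi^{h+1}$, we obtain $|\zeta|\le M_\xi$. As a function of $u$, the difference $\E\zeta(z)-Q(u)$ equals $(\Psi g)*K$ with $\hat K(\omega)=(\varrho(\omega)-1)e^{-\sigma_w^2\omega^2/2}$. This transform vanishes on $[-\xi,\xi]$, so $\|K\|_1\le C\xi e^{-\sigma_w^2\xi^2/2}$. This completes~\eqref{eq:bias}.
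\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Condition on the schedule and fix $i\ne j$. Write $[\,\cdot\,]$ for the average over $k\in\calK_{ij}$.

\emph{Step 1 (size of the drives).} By (A3) and $|g|\le1$,
\[
|u_{l,k}|\le Y_{l,k}\triangleq\frac{R}{1-\alpha}+\sum_{t\ge1}\alpha^t|w_{l,k-1-t}|,
\]
where noises before the initial time are omitted. The quantity $(\sum_{k\in\calK_{ij}}Y_{l,k}^2)^{1/2}$ has mean at most $C\sqrt{N_{ij}}$. By Young's inequality it is a $(1-\alpha)^{-1}$-Lipschitz function of the noise. Gaussian concentration~\cite{blm} shows that, for a constant $C_1$, the event
\[
\Omega\triangleq\bigl\{[u_{i,k}^2+u_{j,k}^2]\le C_1\bigr\}
\]
has probability at least $1-2e^{-N_{ij}}$. On $\Omega$, at least half of the times in $\calK_{ij}$ satisfy $|u_{j,k}|\le\sqrt{2C_1}$. By~\eqref{eq:signal} and the positivity of $\varphi$, there are constants $c_0>0$ and $\xi_0\ge2$ such that
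\begin{equation}
\bar Q\triangleq[Q(u_{j,k})]\ge c_0\quad\text{on }\Omega,\ \text{for }\xi\ge\xi_0 .
\label{eq:Qbar}
\end{equation}

\emph{Step 2 (conditional means).} Write
\[
z_{i,k+1}=a_{ij}g(x_{j,k})+H_k+w_{i,k}+v_{i,k+1},
\]
with $H_k=f_i(x_{i,k})+\sum_{l\ne i,j}a_{il}g(x_{l,k})$. Given $\calF_{k-1}$, the variable $H_k$ is independent of $z_{j,k}$, and its mean is at most $C(1+|u_{i,k}|)$ in modulus. By~\eqref{eq:bias},
\begin{multline*}
\bigl|\E[\psi(z_{j,k})z_{i,k+1}\mid\calF_{k-1}]-a_{ij}Q(u_{j,k})\bigr|\\
\le C\beta_\xi(1+|u_{i,k}|),
\end{multline*}
and $|\E[\zeta(z_{j,k})\mid\calF_{k-1}]-Q(u_{j,k})|\le\beta_\xi$.

\emph{Step 3 (fluctuations).} The product $\psi(z_{j,k})z_{i,k+1}$ is $\calF_{k+1}$-measurable, and its modulus is at most
\[
M_\xi\bigl(R+|u_{i,k}|+|w_{i,k-1}|+|w_{i,k}|+|v_{i,k+1}|\bigr).
\]
After centering given $\calF_{k-1}$, it is conditionally sub-Gaussian with variance proxy $CM_\xi^2(1+u_{i,k}^2)$. The centered terms with even $k$ form a martingale difference sequence, and so do those with odd $k$. On $\Omega$, the proxies sum to at most $CM_\xi^2N_{ij}$. Apply the exponential supermartingale inequality to both sequences, and Azuma's inequality to the bounded terms $\zeta(z_{j,k})$. For every $\lambda>0$, outside an event of probability
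\begin{equation}
2e^{-N_{ij}}+6\exp\bigl(-cN_{ij}\lambda^2/M_\xi^2\bigr),
\label{eq:fail}
\end{equation}
the event $\Omega$ holds and
\begin{align*}
\bigl|[\psi(z_{j,k})z_{i,k+1}]-a_{ij}\bar Q\bigr|&\le C\beta_\xi+\lambda,\\
\bigl|[\zeta(z_{j,k})]-\bar Q\bigr|&\le\beta_\xi+\lambda .
\end{align*}

\emph{Step 4 (choice of $\xi$).} If $\beta_\xi+\lambda\le c_0/2$, then~\eqref{eq:Qbar} and $|a_{ij}|\le R$ give $|\hat a_{ij}-a_{ij}|\le C_2(\beta_\xi+\lambda)$ for a constant $C_2\ge2/c_0$. Take $\lambda=\varepsilon/(2C_2)$ and the least $\xi\ge\xi_0$ with $\beta_\xi\le\lambda$. As $\varepsilon\to0$, $\sigma_w^2\xi^2/2=(1+o(1))\log(1/\varepsilon)$. Hence $M_\xi^2/\lambda^2\le C\varepsilon^{-\nu}$ for all $\varepsilon\in(0,1)$. For $C_0$ large,~\eqref{eq:N} makes~\eqref{eq:fail} at most $\delta/p^2$, and a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:schedules}]
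(i) The sets $\{1\le k\le T:j\in\calV_k\}$ and $\{0\le k<T:i\in\calV_{k+1}\}$ lie in $\{0,\ldots,T\}$, and each has at least $(\frac12+\eta)T$ elements. Their intersection $\calK_{ij}$ has at least $2\eta T-1$ elements.

(ii) Each tour has length $p(p-1)$ and covers each ordered pair once.

(iii) The count $N_{ij}$ is binomial with mean $(T-1)/m^2\ge2N$. The Chernoff bound gives $\PP(N_{ij}<N)\le e^{-N/4}\le(\delta/p)^2$, and we sum over the pairs.
\end{proof}

%% ===============================================================
\section{Proof of Lemma~\ref{lem:units}}
\label{app:units}
%% ===============================================================

\begin{proof}
\emph{Step 1 (choice of the gain).} The function $G(u)=\E g(x^\circ+u+w)$ is smooth, has $G'>0$ and $G(0)=0$, and tends to $\pm1$. Hence $G(u)/u$ is bounded below by a positive constant on the bounded set $\{|G|\le0.95\}$. Moreover $uG'(u)\to0$ as $|u|\to\infty$. To see this, split $\E g'(x^\circ+u+w)$ according to whether $|x^\circ+w|\le|u|/2$, and use (A1). For all large $\kappa$, the function $\Phi(r)\triangleq G(\kappa r)$ therefore satisfies
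\begin{align}
\mathrm{sign}(r)\,\Phi(r)&\ge\min\{3|r|,\,0.95\}\quad\text{for all }r,\label{eq:K1}\\
\Phi'(r)&\le\tfrac12\quad\text{for }0.9\le|r|\le1.\label{eq:K2}
\end{align}
Given its input $r$, the output $\mu$ of a unit is the average of $B$ independent variables in $[-1,1]$ with mean $\Phi(r)$. By Hoeffding's inequality, for either sign,
\begin{equation}
\PP\bigl(\pm(\mu-\Phi(r))\ge\lambda\mid r\bigr)\le e^{-B\lambda^2/2}.
\label{eq:hoeff}
\end{equation}

\emph{Step 2 (gates).} The input of an AND unit is at least $0.8$ if both literals are true, and at most $-0.9$ otherwise. The OR unit is symmetric, and the copy unit is immediate. Thus $\bar b\,\Phi(r)\ge0.95$ by~\eqref{eq:K1}, and~\eqref{eq:hoeff} with $\lambda=0.05$ proves (i).

\emph{Step 3 (coins).} Let $l_0=\lceil\log_2B\rceil$. Consider $l_0$ consecutive copy units with outputs $\mu_1,\ldots,\mu_{l_0}$ and a first input $r$ with $\bar b\,r\ge0$. We claim that the last one holds $b$ with probability at least a constant $c_1>0$, for all large $B$.

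Put $\lambda_l=\min\{2^{l+1}B^{-1/2},0.9\}$. For $r=0$, the central limit theorem gives $\PP(\bar b\mu_1\ge\lambda_1)\ge2c_1$. Since $g$ is monotone, the same bound holds whenever $\bar b\,r\ge0$. If $\bar b\mu_l\ge\lambda_l$, then~\eqref{eq:K1} gives
\[
\bar b\,\Phi(\mu_l)\ge\lambda_{l+1}+\min\{\lambda_l,0.05\}.
\]
By~\eqref{eq:hoeff}, the inequality $\bar b\mu_{l+1}\ge\lambda_{l+1}$ then fails with probability at most $\exp(-2\cdot4^l)+e^{-B/800}$. For large $B$, these probabilities sum to less than $1/2$ over $1\le l<l_0$. Since $\lambda_{l_0}=0.9$, the claim follows.

Now take a source followed by $B$ copy units, and cut this chain into stretches of length $l_0$. The source acts as a copy unit with input $0$. Each stretch ends in a unit that holds some bit with conditional probability at least $c_1$, and by (i) a held bit is passed on. The last unit therefore fails to hold a bit with probability at most
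\[
(1-c_1)^{\lfloor B/l_0\rfloor}+Be^{-B/800},
\]
which is negligible. The claim for the first stretch shows that each bit occurs with probability at least $c_1/2$. The XOR of $B$ independent such bits has bias at most $(1-c_1)^B$. An XOR tree computes it, except with negligible probability, which proves (ii).

\emph{Step 4 (forgetting).} Drive two chains by the same noise, with first inputs $\mu_0=r$ and $\mu_0'=\bar b$. Since $g$ is monotone,
\[
\E\bigl[|\mu_{l+1}-\mu'_{l+1}|\bigm|\mu_l,\mu'_l\bigr]=|\Phi(\mu_l)-\Phi(\mu'_l)|.
\]
While both chains hold $b$, the right-hand side is at most $\frac12|\mu_l-\mu_l'|$ by~\eqref{eq:K2}. Together with (i), this gives
\[
\E|\mu_l-\mu'_l|\le2^{-l}+4le^{-B/800}.
\]
Let $\mu_l,\mu_l'$ be the inputs of the two last units, so that $l\ge B-1$. Given these inputs, the states of the last units are Gaussian vectors whose laws are at distance at most $\kappa\sqrt B\,|\mu_l-\mu_l'|/\sigma_w$. Taking expectations proves (iii).

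\emph{Step 5 (levels).} By~\eqref{eq:K1}--\eqref{eq:K2}, $\Phi$ is a contraction of $\{r:0.9\le\bar b\,r\le1\}$ into itself. Let $\mu_b^\star$ be its fixed point. While the chain holds $b$,
\[
|\mu_{l+1}-\mu_b^\star|\le\tfrac12|\mu_l-\mu_b^\star|+|\mu_{l+1}-\Phi(\mu_l)|,
\]
and the last term has second moment at most $1/B$. The chain fails to hold $b$ with negligible probability, and all outputs are bounded. Minkowski's inequality now gives (iv).
\end{proof}

%% ===============================================================
\section{Proof of Proposition~\ref{prop:sim}}
\label{app:sim}
%% ===============================================================

\begin{proof}
The record consists of measurements of the independent waves $1-D,\ldots,T$. There are polynomially many, so it suffices to simulate each wave with negligible error. Isolated nodes and sensor noise are sampled directly.

\emph{Step 1 (waves with $t\equiv0$).} Among the units, only the core is measured. Its only inputs from the front are the outputs of $S_{1,s_1},\ldots,S_{n,s_n}$. These are independent, with a common law that does not depend on $s$. The law of the core is thus exactly the same for all keys, and we sample it with the zero key.

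\emph{Step 2 (the front of a wave with $t\not\equiv0$).} Draw independent uniform bits $b_{q,0}$. Set $b_{q,1}=b_{q,0}\oplus d_{t,q}$ and $o_t=\bigoplus_qb_{q,0}$. Since $d_t$ is uniform, the $2n$ bits $b_{q,a}$ are independent and uniform. For each branch, draw independent copies until the sign of the sender's output matches $b_{q,a}$, and stop after at most $B$ trials. By Lemma~\ref{lem:units}(i)--(ii), each sign has a probability negligibly far from $1/2$. The sampled front therefore has the correct law up to a negligible error. By~\eqref{eq:parity}, its parity is $\pi_t=o_t\oplus\langle s,d_t\rangle$, unless the sampling fails.

\emph{Step 3 (the readout of a wave with $t\equiv1$).} In the true network, condition on a front in which all senders hold bits; other fronts have negligible probability. By Lemma~\ref{lem:units}(i)--(ii), except with negligible probability, the unit that feeds the last chain holds $\pi_t\oplus e'$. Here $e'$ is the AND of the two further coins. It is independent of the front, and $\PP(e'=1)$ is negligibly far from $1/4$. The noise in the last chain is independent of everything upstream. By Lemma~\ref{lem:units}(iii), the conditional law of the readout given the front is therefore negligibly far from
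\[
\tfrac34\Gamma_{\pi_t}+\tfrac14\Gamma_{\pi_t\oplus1}.
\]
The simulator draws the readout from $\Gamma_{o_t\oplus y_t}$ by running the chain. For a noisy parity sample, $o_t\oplus y_t=\pi_t\oplus e_t$, so this produces the displayed mixture. The readout of wave $t$ is measured at time $t+D$, and $y_t$ is used nowhere else. This proves (i) and (ii).

\emph{Step 4 (precision).} The states are Lipschitz functions of the Gaussian draws, with constant $2^{O(D)}$ in the maximum norm. Each measurement has a bounded density, and the sign tests have margin $0.9$ except with negligible probability. Computing with polynomially many extra bits therefore reproduces the rounded record, except with negligible probability. The constants $x^\circ,\kappa,\sigma_w,\sigma_v$ are built into the circuit.
\end{proof}

%% ===============================================================
\section{Proof of Proposition~\ref{prop:easy}}
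\label{app:easy}
%% ===============================================================

\begin{proof}
(i) Each unit has at most two parents and two children, which gives the bounds on degrees and sums. Given $\calF_{k-1}$, the variables $g(x_{j,k})$ are independent, and their drives lie within $3\kappa$ of $x^\circ$. On this interval, $u\mapsto\mathrm{Var}\,g(u+w)$ is continuous and positive.

(ii) To \emph{decode} a measured unit, take the sign of the average of $z_{i,k}-x^\circ$ over its nodes. If its input satisfies $\bar b\,r\ge0.8$, this returns $b$ except with probability $e^{-cB}$. For a wave with $t\equiv0$, let $\hat\pi_t$ be the decoded root. For any other wave, decode the measured monitor of each branch and evaluate~\eqref{eq:parity} with the known key. In both cases $\hat\pi_t=\pi_t$ except with negligible probability, and $\hat\pi_t$ is available before the wave reaches the bulk.

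For a bulk node, put $\hat u_{i,k}=x^\circ+\kappa\mu^\star_{\hat\pi_t}$ with $t=k-\ell(i)$. For all other nodes, put $\hat u_{i,k}=x^\circ$. The filter is
\[
\hat x_{i,k}=\hat u_{i,k}+\mathbf 1\{i\in\calV_k\}\frac{\sigma_w^2}{\sigma_w^2+\sigma_v^2}(z_{i,k}-\hat u_{i,k}),
\]
and it costs $O(p)$ operations per step. Since $\hat u_{i,k}$ is $\calF_{k-1}$-measurable,
\[
\calE_k\le\calE_\star+p^{-1}\textstyle\sum_i\E(\hat u_{i,k}-u_{i,k})^2 .
\]
By Lemma~\ref{lem:units}(iv), the bulk contributes $O(1/B)$ to the last term. The other nodes number $o(p)$, and each has $|\hat u_{i,k}-u_{i,k}|\le3\kappa$.

(iii) Let $T=\lceil\log^8p\rceil$. A receiver node satisfies $x_{i,k+1}-x^\circ=a^\top\phi_k+w_{i,k}$, where $\phi_k\in[-1,1]^{2B}$ lists $g(x_{j,k})$ over its candidate senders. By (i), $\E[\phi_k\phi_k^\top\mid\calF_{k-1}]\succeq c\,\mathbf I$. Martingale concentration and a union bound show that, with probability at least $1-1/p$ and for all receiver nodes, every entry of
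\[
\frac1T\sum_k\bigl(\phi_k\phi_k^\top-\E[\phi_k\phi_k^\top\mid\calF_{k-1}]\bigr)
\ \text{ and }\ \frac1T\sum_k\phi_kw_{i,k}
\]
is $O(\log^{-7/2}p)$. Since $B\log^{-7/2}p\to0$, the normalized Gram matrix is at least $(c/2)\mathbf I$. The least-squares error is then $O(\sqrt B\log^{-7/2}p)=o(1/B)$, and rounding to multiples of $\kappa/B$ is exact.

(iv) In each wave with $t\equiv1$ and $1\le t\le p-D$, decode the first monitors and the readout. Form $d$ and $o$ as in~\eqref{eq:parity}, and add $o$ to the readout bit. Up to a negligible error, this yields independent noisy parity samples. For large $p$ there are at least $64n$ of them, and we use exactly $64n$. The true key disagrees with each label with probability $1/4$, and any other key does so with probability $1/2$. By Hoeffding's inequality, with probability at least $1-2^ne^{-2n}$ the true key is the only one that disagrees with fewer than $3/8$ of the labels.
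\end{proof}

%% ===============================================================
\section{Proofs of Theorems~\ref{thm:hard} and~\ref{thm:memory}}
\label{app:hard}
%% ===============================================================

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The numbers $n$ and $p$ are polynomially related. The indices $q$, $i$ and $k$ below can be built into the distinguishing circuit, so the bounds are uniform in them.

\emph{Step 1 (topology).} Suppose we are given pairs in dimension $n-1$ that are either noisy parity samples or uniform. Draw a uniform bit $s_q$. Insert a fresh uniform coordinate $d_{t,q}$ into each pair, and add $s_qd_{t,q}$ to its label. Run the simulator and then the estimator, and accept if $\hat s_q=s_q$.

In the first case, the new pairs are noisy parity samples with a uniform $n$-bit key. By Proposition~\ref{prop:sim}, the acceptance probability is negligibly far from the estimator's success probability. In the second case, the new pairs are uniform and independent of $s_q$, so the acceptance probability is $1/2$. Assumption~\ref{ass:lpn} gives (i).

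\emph{Step 2 (the bulk is unpredictable).} Fix $k\le T$ and a bulk node $i\notin\calV_k$. Its wave $t=k-\ell(i)$ satisfies $t\not\equiv0$. Write $x_{i,k}=x^\circ+\kappa r+w_{i,k-1}$, where $r\in[-1,1]$ is the input of its unit. Let $\hat r$ be $(\hat x_{i,k}-x^\circ)/\kappa$ clipped to $[-1,1]$. We claim that $\E[\hat r\,\bar\pi_t]$ is negligible.

Given pairs in dimension $n$, simulate $\tilde Z_k$ and compute $\hat r$. Put $b=o_t\oplus y_t$ and accept with probability $(1+\hat r\,\bar b)/2$. Since $\ell(i)<D$, Proposition~\ref{prop:sim}(ii) shows that $\tilde Z_k$ does not use $y_t$. For uniform pairs, the acceptance probability is therefore $1/2$. For noisy parity samples, $b$ is the simulated parity flipped by an independent bit of mean $1/4$. The acceptance probability is then negligibly far from $\frac12+\frac14\E[\hat r\,\bar\pi_t]$. Assumption~\ref{ass:lpn} proves the claim.

\emph{Step 3 (state error).} By Lemma~\ref{lem:units}, $\bar\pi_t\,r\ge0.9$ except with negligible probability. The noise $w_{i,k-1}$ is independent of $(r,Z_k)$, and clipping does not increase the distance to $r$. Hence
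\begin{align*}
\E(\hat x_{i,k}-x_{i,k})^2&\ge\sigma_w^2+\kappa^2\,\E(r-\hat r)^2\\
&\ge\sigma_w^2+\kappa^2\bigl(\E[\bar\pi_t(r-\hat r)]\bigr)^2\\
&\ge\sigma_w^2+(0.81-o(1))\kappa^2 .
\end{align*}
At each time there are $(m-1)WB^2\ge(\frac12-o(1))p$ unmeasured bulk nodes. All other nodes obey the bounds that give~\eqref{eq:floor}. Thus $\calE_k\ge\calE_\star+(0.405-o(1))\kappa^2$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Given a stream of noiseless samples $(d_t,\langle s,d_t\rangle)$, flip each label with probability $1/4$, run the simulator, and pass its measurements to the estimator. By Proposition~\ref{prop:sim}(i), the success probability changes only negligibly. Fix all internal randomness at a value that does not decrease it. By Proposition~\ref{prop:sim}(ii), the measurements at each time are now a function of the last $D+1$ samples. We obtain a branching program that reads $T+D$ samples and stores at most
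\[
n^2/30+(D+1)(n+1)\le n^2/25
\]
bits, for large $p$. By Theorem~\ref{thm:raz}, it outputs $s$ with probability $O(2^{-an})$, which is negligible.
\end{proof}

\end{document}
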